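# Variational compositions as derivatives, with applications to the total variation and the $p$-Laplacian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that, on a flat torus of dimension $2\le N\le 7$, the resolvent of the total variation is directionally differentiable in $L^2$ at every Lipschitz datum, and we compute the second epi-derivative. Nothing is assumed about the solution. Outside its plateaus, the linearized operator is a variational composition in the sense of Pennanen, Revalski and Théra. The Lipschitz condition is sharp: for every weaker modulus of continuity, differentiability fails at some datum that has this modulus and lies in $W^{1,q}$ for all finite $q$. A variational composition also linearizes the $p$-Laplace equation at every datum when $1<p<2$. For every $p>2$, it can give the wrong linearization of $-\Delta-\Delta_p$.

*Keywords:* Variational composition; Second epi-derivative; Total variation; Directional differentiability; $p$-Laplacian; Singular coefficients

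## 1. Introduction

All spaces in this paper are real. Let $X$ and $U$ be reflexive Banach spaces, let $A:X\to U$ be linear and continuous, and let $T:U\rightrightarrows U^*$ be maximal monotone, with Yosida regularization $T_\lambda$. Pennanen, Revalski and Théra [16] defined the *variational composition* $(A^*TA)_v$ as the graphical lower limit of $A^*T_\lambda A$ as $\lambda\searrow0$. They obtained a subdifferential chain rule that needs no constraint qualification, and used it to realize $-\operatorname{div}(Q\nabla\,\cdot)$ for unbounded $Q$. Their paper ends by pointing to a link with the second-order calculus of Rockafellar [17].

This link leads to a concrete problem. If $u$ solves $u-\operatorname{div}DF(\nabla u)=f$ with $F$ convex, formal differentiation with respect to $f$ in a direction $h$ gives
$$w-\operatorname{div}(Q\nabla w)=h,\qquad Q=D^2F(\nabla u).$$
The coefficient $Q$ is dictated by the solution. It may be degenerate, nonintegrable, or infinite on a set of positive measure, and the linear equation may have several realizations. Does the derivative exist, and is it the realization given by the variational composition?

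Our main concern is $F(\xi)=|\xi|$. The map $R:f\mapsto u$ is then the resolvent of the total variation, also known as the Rudin–Osher–Fatemi denoising map [18]. We prove the following.

* On a flat torus of dimension $2\le N\le7$, the map $R$ is directionally differentiable at every Lipschitz $f$, in every direction of $L^2$ (Theorem 5.1). On each plateau of $u$, the derivative is the projection onto an explicit cone. Elsewhere it is given by a variational composition that acts along the level surfaces of $u$ (Corollary 5.1).
* This fails if the Lipschitz condition is replaced by any weaker modulus of continuity, even for data in $\bigcap_{q<\infty}W^{1,q}$ (Theorem 6.1).

We also treat $F(\xi)=|\xi|^p/p$, which is more elementary. The variational composition gives the derivative for $1<p<2$ (Theorem 3.1), but not always for $p>2$ (Example 3.1).

For the obstacle problem, directional differentiability at every datum is a classical theorem of Mignot [14]. For general convex functions, differentiability of the resolvent is equivalent to second-order epi-differentiability; see Do [11] and Christof and Wachsmuth [8]. The usual second-order chain rules require qualification conditions; see for example [15]. For the total variation, the discretized problem is treated in [10]. Christof [7] studies the related Mosolov problem, which contains an additional Laplacian, under structural assumptions on the solution. De Castro, Duval and Petit [9] prove stability of piecewise constant solutions under a nondegeneracy condition on the second variation of perimeter. We know of no earlier theorem that gives the directional derivative of $R$ under a condition on the datum alone, and of no earlier counterexample.

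Our use of level sets follows Caselles, Chambolle and Novaga [5]. The control of neighboring level surfaces by Harnack's inequality is an idea from minimal foliations; see Solomon [19]. For $p>1$, linearization in weighted spaces goes back to Casas and Fernández [4], who treat nondegenerate equations, and subquadratic terms in coercive Hilbert space problems are differentiated in [7]. Theorem 3.1 extends these results.

Section 2 collects known facts, and Section 3 deals with $p>1$. Section 4 describes how the level sets of $Rf$ respond to a change of $f$. The main theorem is proved in Section 5, and its sharpness in Section 6.

## 2. Preliminaries

We use the variational composition through the following result.

**Theorem 2.1** ([16, Theorem 4.1]). *If $\varphi$ is a proper lower semicontinuous convex function on $U$ and $\varphi\circ A$ is proper, then $\partial(\varphi\circ A)=(A^*\partial\varphi A)_v$.*

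Let $g$ be a proper lower semicontinuous convex function on a Hilbert space, let $R=(I+\partial g)^{-1}$, and let $u=Rf$. For $t>0$ put
$$\Delta_t(w)=t^{-2}\big[g(u+tw)-g(u)-t\langle f-u,w\rangle\big].$$
The Mosco limit of $\Delta_t$ as $t\searrow0$, when it exists, is the *second epi-derivative* of $g$ at $u$ for the subgradient $f-u$. We write $R'(f;h)$ for the strong limit of $(R(f+th)-Rf)/t$ as $t\searrow0$.

**Lemma 2.1.** *Let $\mathcal Q\ge0$ be convex and lower semicontinuous, with $\mathcal Q(0)=0$. Then $\mathcal Q$ is the second epi-derivative if and only if $R'(f;h)=(I+\partial\mathcal Q)^{-1}h$ for all $h$ in a dense set. In that case the equality holds for all $h$.*

**Proof.** The difference quotient equals $(I+\partial\Delta_t)^{-1}h$, which is nonexpansive in $h$. Apply Attouch's theorem [2, Theorem 3.66]. Its normalization condition holds because all the functions attain their minimum $0$ at the origin. $\square$

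Let $\mathbb T$ be a flat torus of dimension $N\ge2$. We denote the total variation on $L^2(\mathbb T)$ by $\mathrm{TV}$, and the perimeter by $\operatorname{Per}$. From now on $R=(I+\partial\mathrm{TV})^{-1}$. Given $f$, put
$$\Psi_r(E)=\operatorname{Per}(E)-\int_E(f-r),\qquad r\in\mathbb R,$$
and let $\mathcal M_r$ be the family of minimizers of $\Psi_r$, taken modulo null sets. The next lemma is known (see [5]); we include its short proof.

**Lemma 2.2.** *Let $u=Rf$.*

(a) *The sets $\{u>r\}$ and $\{u\ge r\}$ are the smallest and the largest elements of $\mathcal M_r$. This family is closed under $L^1$ limits, countable unions and countable intersections.*

(b) *$R$ is nonexpansive in the norm of $L^\infty$. If $f$ is Lipschitz, so is $u$.*

**Proof.** The subgradient $v=f-u$ satisfies $\int v=0$, $\int uv=\mathrm{TV}(u)$, and $\int_Ev\le\operatorname{Per}(E)$ for all $E$. By the coarea formula, equality holds for $E=\{u>r\}$ and almost every $r$. By lower semicontinuity, it holds for $\{u>r\}$ and $\{u\ge r\}$ and every $r$. These two sets therefore minimize both brackets in
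$$\Psi_r(E)=\Big[\operatorname{Per}(E)-\int_Ev\Big]+\Big[\int_E(r-u)\Big],$$
which gives the first claim. The rest of (a) follows from lower semicontinuity and the inequality $\operatorname{Per}(E\cup E')+\operatorname{Per}(E\cap E')\le\operatorname{Per}(E)+\operatorname{Per}(E')$.

Let $f\le\tilde f$, $r'<r$, $E=\{u>r\}$ and $E'=\{R\tilde f>r'\}$. Comparing $E$ with $E\cap E'$ and $E'$ with $E\cup E'$ gives $\int_{E\setminus E'}(f-\tilde f+r'-r)\ge0$. Hence $E\subset E'$, and $R$ preserves order. Since $R$ commutes with translations and with the addition of constants, (b) follows. $\square$

A set $E$ is *$\Lambda$-minimal* if $\operatorname{Per}(E)\le\operatorname{Per}(E')+\Lambda|E\triangle E'|$ for all $E'$. For the following facts, see [13, Part III] and [1, Theorem 4.2].

**Theorem 2.2.** *Let $N\le7$.*

(a) *A $\Lambda$-minimal set agrees almost everywhere with an open set of class $C^{1,1/4}$.*

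(b) *If $\Lambda$-minimal sets $E_n$ converge in $L^1$ to a set $E$ of class $C^2$, then, for large $n$, $\partial E_n$ is a normal graph over $\partial E$, and the graph functions tend to $0$ in $C^{1,1/4}$.*

We always use the representative in (a). Standard facts about linear elliptic equations are taken from [12].

## 3. A second-order chain rule for $p$-energies

Let $1<p<\infty$, $p\ne2$, $F(\xi)=|\xi|^p/p$, and $U=L^p(\mu;\mathbb R^d)$ with $\mu$ a $\sigma$-finite measure. Let $B$ be a continuous linear map from $X$ to a Hilbert space $H$, and assume that $\|Ax\|+\|Bx\|$ is an equivalent norm on $X$. For $f\in X^*$, let $S(f)$ be the minimizer of
$$\int F(Ax)\,d\mu+\tfrac12\|Bx\|^2-\langle f,x\rangle .$$
The choice $X=W^{1,p}_0(\Omega)$, $A=\nabla$, $B=0$ gives the $p$-Laplace equation on any bounded open set $\Omega$.

Fix $f,h\in X^*$, and put $a=AS(f)$, $D=\{a\ne0\}$ and $Q=D^2F(a)$. If $p<2$ and $a=0$, we read $\xi\cdot Q\xi$ as $+\infty$ for $\xi\ne0$ and as $0$ for $\xi=0$. Define
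$$\varphi_t(\xi)=2t^{-2}\big[F(a+t\xi)-F(a)-tDF(a)\cdot\xi\big],$$
$$q_t(x)=\int\varphi_t(Ax)+\|Bx\|^2,\qquad q(x)=\int Ax\cdot QAx+\|Bx\|^2 .$$
Then $w_t=(S(f+th)-S(f))/t$ minimizes $q_t-2h$. Taylor's formula gives the standard two-sided estimate
$$F(b+\eta)-F(b)-DF(b)\cdot\eta\asymp(|b|+|\eta|)^{p-2}|\eta|^2, \tag{1}$$
with constants depending only on $p$.

**Lemma 3.1.** *Let $t_n\searrow0$, and let $\xi_n\to\xi$ weakly in $L^1(\{1/k\le|a|\le k\})$ for every $k$. Then*
$$\liminf\int\varphi_{t_n}(\xi_n)\ge\int_D\xi\cdot Q\xi .$$
*If the integrals on the left converge to the one on the right and it is finite, then, along a subsequence, $\xi_n\to\xi$ a.e. on $D$ and $\varphi_{t_n}(\xi_n)$ converges in $L^1(\mu)$.*

**Proof.** The set $D_k=\{1/k\le|a|\le k,\ |\xi|\le k\}$ has finite measure. On it, $\varphi_t(\xi)\to\xi\cdot Q\xi$ and $D\varphi_t(\xi)\to2Q\xi$ uniformly. With
$$e_n=\varphi_{t_n}(\xi_n)-\varphi_{t_n}(\xi)-D\varphi_{t_n}(\xi)\cdot(\xi_n-\xi)\ge0,$$
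we thus have
$$\int_{D_k}\varphi_{t_n}(\xi_n)=\int_{D_k}\xi\cdot Q\xi+\int_{D_k}e_n+o(1).$$
This proves the inequality.

Under the additional assumption, $\limsup_n\int_{D_k}e_n\le\int_{D\setminus D_l}\xi\cdot Q\xi$ for all $l\ge k$. Hence $e_n\to0$ a.e. on $D$ along a subsequence, and (1) gives $\xi_n\to\xi$ a.e. on $D$. Scheffé's lemma now gives the convergence in $L^1$. $\square$

**Theorem 3.1.** (a) *If $1<p<2$, then $S:X^*\to X$ is Gâteaux differentiable at every $f$. The derivative $w=S'(f)h$ is the unique solution of*
$$(A^*TA)_v\,w+B^*Bw\ni h,$$
*where $T$ is the subdifferential of $\xi\mapsto\frac12\int\xi\cdot Q\xi$ on $U$.*

(b) *If $p>2$, let $V$ be the separated completion of $X$ for the seminorm $\sqrt q$. If $h$ is continuous for this seminorm, then $w_t$ converges strongly in $V$ to the Riesz representative of $h$.*

**Proof.** For $t\le1$, estimate (1) gives
$$\varphi_t(\xi)\le C\,\xi\cdot Q\xi,\qquad |\xi|^p\le C\big(|a|^p+\varphi_t(\xi)\big)\qquad(p<2), \tag{2}$$
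$$C^{-1}\xi\cdot Q\xi\le\varphi_t(\xi)\le C(|a|+|\xi|)^p\qquad(p>2). \tag{3}$$
By dominated convergence, $q_t(x)\to q(x)$ whenever $q(x)<\infty$. Consequently
$$\limsup_{t\searrow0}\big[q_t(w_t)-2\langle h,w_t\rangle\big]\le\inf_X(q-2h). \tag{4}$$
Also, $q_t(w_t)\le2\langle h,w_t\rangle$.

Part (a): By (2), $w_t$ and $q_t(w_t)$ are bounded. Let $w_{t_n}\to w$ weakly. Outside $D$ we have $\varphi_t(\xi)=\frac2pt^{p-2}|\xi|^p$, so $Aw_{t_n}\to0$ in $L^p$ there. Lemma 3.1 and (4) show that $w$ is the unique minimizer of $q-2h$, and that each of the two terms of $q_{t_n}(w_{t_n})$ tends to the corresponding term of $q(w)$.

It follows that $Bw_{t_n}\to Bw$ strongly. The second part of Lemma 3.1, together with (2) and generalized dominated convergence, gives $Aw_{t_n}\to Aw$ in $U$ along a subsequence. Hence $w_t\to w$ in $X$. The minimizer $w$ is linear in $h$, and it is bounded for bounded $h$ by (2). Theorem 2.1 turns its optimality condition into the stated inclusion.

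Part (b): We identify $V$ with the closure of $\{(Ax,Bx)\mid x\in X\}$ in $L^2(|a|^{p-2}\mu;\mathbb R^d)\times H$. By (3), $w_t$ is bounded in $V$. Lemma 3.1 and (4) show that every weak cluster point minimizes $q-2h$ on $V$. Strong convergence follows as in (a), with (3) providing the domination. $\square$

The space in (b) is not always the one selected by the variational composition. The example below adapts the known constructions of weighted spaces in which smooth functions are not dense [3, 6].

**Example 3.1.** Let $p>2$, let $\Omega=\{|x|<3\}\subset\mathbb R^2$, and consider $-\Delta u-\Delta_pu=f$ in $X=W_0^{1,p}(\Omega)$. Here $A$ and $B$ are both the gradient, and $I+Q$ is integrable and uniformly positive. For $h\in H^{-1}(\Omega)$, the solution provided by [16, Corollary 6.1] is the Riesz representative of $h$ in
$$W=\{w\in H^1_0(\Omega)\mid\nabla w\cdot Q\nabla w\in L^1(\Omega)\}.$$
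These representatives are dense in $W$, whereas the derivative lies in the closure $V$ of $C_c^\infty(\Omega)$. The two therefore differ for some $h$ as soon as $V\ne W$. We construct a solution $u$ for which this happens.

Take $0<\tau<1/p$ and $\beta=\tau(p-2)$. Choose a self-similar Cantor null set in $[0,1]$ whose gaps have lengths $\ell_i$ with $\sum\ell_i^\beta<\infty$. Add $(-1,0)$ and $(1,2)$ to the list of gaps, and let $G_i$ be the open square with the $i$th gap as its horizontal diagonal. Put $u=\operatorname{dist}(\cdot,\partial G_i)^{1-\tau}$ on each $G_i$, and $u=0$ elsewhere. Then $u\in X$ because $\sum\ell_i^{2-\tau p}<\infty$, and we define $f$ by the equation.

Let $\eta$ be smooth, with mean $\eta_i$ on $G_i$. At a vertex $x$ of $G_i$, the potential estimate [12, Lemma 7.16] and the Cauchy–Schwarz inequality give
$$|\eta(x)-\eta_i|\le C\int_{G_i}\frac{|\nabla\eta(y)|}{|x-y|}\,dy\le C\ell_i^{\beta/2}\Big(\int_{G_i}\nabla\eta\cdot Q\nabla\eta\Big)^{1/2}.$$
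Since the Cantor set is null, we may sum the increments of $\eta$ over the gaps. The means of $\eta$ on the two outer squares thus differ by at most $C(\int\nabla\eta\cdot Q\nabla\eta)^{1/2}$. This bound extends to $V$.

Now let $c$ be the Cantor function, extended by constants, and put
$$w(x)=\tfrac12\int_{-1}^1c(x_1+\theta x_2)\,d\theta .$$
This function is continuous, and $|\nabla w|\le C\big(c(x_1+|x_2|)-c(x_1-|x_2|)\big)/|x_2|$. If $\delta>0$ is a Hölder exponent of $c$, then $\int|\nabla w|^2dx_1\le C|x_2|^{\delta-1}$, so $w\in H^1(\Omega)$. It is constant on each $G_i$, with values $0$ and $1$ on the outer squares. After a cutoff near $\partial\Omega$, it belongs to $W\setminus V$.

## 4. Perturbation of level sets

For $p=1$ the lower bound in (1) is lost, and we argue geometrically. In this section and the next, $2\le N\le7$, $f$ is Lipschitz on $\mathbb T$, and $u=Rf$. For $h\in C^\infty(\mathbb T)$ we write
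$$u_t=R(f+th),\qquad w_t=(u_t-u)/t.$$
By Lemma 2.2, these functions are Lipschitz and $|w_t|\le\|h\|_\infty$.

A *plateau* is a set $P_r=\{u=r\}$ of positive measure. There are at most countably many, and we let $Z$ be the complement of their union.

The set $E_r=\{u>r\}$ is $\Lambda$-minimal for some $\Lambda$. Its boundary has the Lipschitz mean curvature $f-r$, so it is of class $C^{2,1/4}$ by elliptic regularity. A *leaf* is a connected component of some $\partial E_r$ with $|\{u=r\}|=0$. Since $u=r$ on $\partial E_r$, distinct leaves are disjoint subsets of $Z$. A leaf is *regular* if $f$ and $u$ are differentiable at $\mathcal H^{N-1}$-almost all of its points.

Let $\Sigma$ be a leaf of level $r$. It has a neighborhood $O$, with $\overline O\cap\partial E_r=\Sigma$, that carries smooth coordinates $(y,s)$ in which
$$dx=dy\,ds,\qquad E_r\cap O=\{s<\gamma(y)\}.$$
Here $y$ runs over a compact connected smooth manifold $M$ without boundary, and $s$ over an interval depending on $y$. To obtain them, take a smooth hypersurface $M$ that is $C^1$-close to $\Sigma$, follow the flow of a smooth transversal vector field, and reparametrize each flow line by volume. We call $O$ a *cylinder* around $\Sigma$, and we identify functions on $\Sigma$ with functions on $M$.

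The area element of a graph is $e(y,\gamma,\nabla\gamma)\,dy$, where $e(y,s,\xi)$ is the Euclidean length of the covector $ds-\xi$. Differentiating this length twice gives
$$e_{\xi\xi}\nabla\eta\cdot\nabla\eta=|\nabla_\Sigma\eta|^2/e, \tag{5}$$
where $\nabla_\Sigma$ is the tangential gradient. The Euler–Lagrange equation of $\Psi_r$ is
$$\mathcal F(\gamma):=-\operatorname{div}e_\xi+e_s-f(\cdot,\gamma)=-r .$$

For $c\in\mathbb R$, the set $E_t^c=\{u_t>r+tc\}$ minimizes
$$\Psi_r(E)-t\int_E(h-c). \tag{6}$$
Since $|\{u=r\}|=0$, it tends to $E_r$ in $L^1$ as $t\searrow0$. By Theorem 2.2 and Schauder estimates, $E_t^c\cap O=\{s<\gamma_t(y)\}$ for small $t$, where
$$\mathcal F(\gamma_t)=-r+t\big(h(\cdot,\gamma_t)-c\big),\qquad\gamma_t\to\gamma\ \text{ in }C^2(M). \tag{7}$$
Taking $h=0$ and $c=\pm1$, we see that $E_{r'}\cap O=\{s<\gamma^{r'}(y)\}$ for $r'$ near $r$, and that $\gamma^{r'}\to\gamma$ in $C^2(M)$.

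In quotients by $|\nabla u|$ we use the conventions $0/0=0$ and $b/0=+\infty$ for $b>0$.

**Lemma 4.1.** *Let $\Sigma$ be a regular leaf and $O$ a cylinder around it. There is a positive $\psi\in C^1(M)$ with the following properties.*

(a) *For every smooth $h$, the functions $w_t$ converge at each point of $\Sigma$ to the unique minimizer in $H^1(\Sigma)$ of*
$$\int_M\Big(\frac{|\nabla_\Sigma w|^2}{|\nabla u|}+(w-h)^2\Big)\psi\,dy. \tag{8}$$

(b) *Either $\nabla u=0$ a.e. on $\Sigma$, or $\psi\,dy=|\nabla u|^{-1}d\mathcal H^{N-1}$.*

(c) *For $y,y_0\in M$, the ratio $(\gamma^{r'}-\gamma)(y)/(\gamma^{r'}-\gamma)(y_0)$ tends to $\psi(y)/\psi(y_0)$ as $r'\to r$.*

**Proof.** Let $\|\cdot\|$ be the norm of $W^{2,N}(M)$, a space that embeds in $C^1(M)$. Since the leaf is regular and $f$ is Lipschitz, dominated convergence gives
$$\sup_{0<|\sigma|\le\varepsilon}\Big|\frac{f(\cdot,\gamma+\sigma)-f(\cdot,\gamma)}{\sigma}-\partial_sf(\cdot,\gamma)\Big|\longrightarrow0\quad\text{in }L^N(M)\text{ as }\varepsilon\searrow0 .$$
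Thus $\mathcal F:W^{2,N}\to L^N$ is Fréchet differentiable at $\gamma$. Its derivative is the Jacobi operator
$$L\delta=-\operatorname{div}(e_{\xi\xi}\nabla\delta)+(e_{ss}-\operatorname{div}e_{s\xi}-\partial_sf)\,\delta ,$$
which is symmetric and uniformly elliptic, with $C^1$ leading coefficients and a bounded potential.

For smooth $\delta$, the derivative of $\Psi_r$ along the graphs $\gamma+\sigma\delta$ is $\sigma\int\delta L\delta\,dy+o(\sigma)$. Minimality of $E_r$ therefore implies $L\ge0$. By (7), the difference $\delta_t=\gamma_t-\gamma$ satisfies
$$L\delta_t=t(h-c)+o(t+\|\delta_t\|)\quad\text{in }L^N(M). \tag{9}$$
At the point $x=(y,\gamma(y))$, continuity of $u_t$ gives
$$\delta_t(y)>0\ \Rightarrow\ w_t(x)\ge c,\qquad\delta_t(y)<0\ \Rightarrow\ w_t(x)\le c. \tag{10}$$

*Case 1: the lowest eigenvalue of $L$ is positive.* Then $L$ is invertible, and $\psi=L^{-1}1$ is positive by the maximum principle. Put $w=(L^{-1}h)/\psi$. By (9), $\|\delta_t\|=O(t)$ and
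$$\delta_t/t\to\psi\,(w-c)\quad\text{uniformly}.$$
Since $c$ is arbitrary, (10) gives $w_t\to w$ on $\Sigma$.

The choice $h=0$, $c=\pm1$ gives (c). As $u(y,\gamma^{r'}(y))=r'$, it also gives $\partial_su=-1/\psi$ a.e. on $\Sigma$. Hence $|\nabla u|=e/\psi$, which is the second alternative of (b). Finally, test $L(\psi w)=h$ with $\psi\eta$, test $L\psi=1$ with $\psi w\eta$, and subtract. This gives
$$\int_M\big(\psi^2e_{\xi\xi}\nabla w\cdot\nabla\eta+\psi(w-h)\eta\big)\,dy=0\qquad\forall\eta\in H^1(M).$$
By (5), this is the optimality condition for (8).

*Case 2: the lowest eigenvalue of $L$ is zero.* Since $M$ is connected, the kernel of $L$ is spanned by a positive function $\psi$. Let $w$ be the constant $\int h\psi/\int\psi$, and take $c\ne w$. Testing (9) with $\psi$ shows that $t=o(\|\delta_t\|)$. Thus $L\delta_t=o(\|\delta_t\|)$, and since $L$ is Fredholm,
$$\delta_t=\kappa_t(\psi+o(1))\quad\text{uniformly},\qquad|\kappa_t|/t\to\infty, \tag{11}$$
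for some real numbers $\kappa_t$.

The sign of $\kappa_t$ is determined by minimality. Exchange the parts of $E_r$ and $E_t^c$ that lie in $O$, and use the resulting sets as competitors for $\Psi_r$ and for (6). When the two inequalities are added, the terms with $\Psi_r$ cancel, and we obtain
$$0\le\int_M\int_{\gamma}^{\gamma_t}(h-c)\,ds\,dy=\kappa_t\Big((w-c)\int_M\psi\,dy+o(1)\Big).$$
So for small $t$, the function $\delta_t$ has everywhere the sign of $w-c$. By (10), $w_t\to w$ on $\Sigma$.

For $h=0$ and $c=\pm1$, relation (11) gives (c) and $\partial_su=0$ a.e. on $\Sigma$. Hence $\nabla u=0$ a.e. on $\Sigma$. The functional (8) is then finite only on constants, and $w$ is its minimizer. $\square$

Leaves of the second kind may fill a set of positive measure, which the coarea formula does not detect. The next lemma replaces that formula.

**Lemma 4.2.** *Up to a null set, $Z$ is a disjoint union of countably many Borel sets $Z_i$ of the following form. Each $Z_i$ lies in a cylinder and is a bi-Lipschitz image of $M_i\times\Theta_i$, with $\Theta_i\subset\mathbb R$ Borel. The image of each $M_i\times\{m\}$ is a regular leaf, and on $Z_i$*
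$$dx=\psi_m(y)\,dy\,dm, \tag{12}$$
*where $\psi_m$ is a positive multiple of the function of Lemma 4.1 for that leaf.*

**Proof.** If $x\notin\partial E_{u(x)}$, then $u$ has a local extremum at $x$. A function on $\mathbb T$ has only countably many local extreme values, and the level sets contained in $Z$ are null. Hence almost every point of $Z$ lies on a leaf.

Take a leaf of level $r_0$, a cylinder $O$ around it, and a small open interval $I\ni r_0$. Then $O$ is also a cylinder around those graphs $\gamma^r$, $r\in I$, that are leaves.

For $r<r'$ in $I$, put $\delta=\gamma^r-\gamma^{r'}$. Since $u$ is Lipschitz, $0<r'-r\le C\delta$ on $M$. Subtract the equations for $\gamma^r$ and $\gamma^{r'}$. Both $r'-r$ and the difference of the values of $f$ are bounded by $C\delta$. Thus $\delta$ is a positive solution of a homogeneous, uniformly elliptic linear equation, with coefficients bounded independently of $r$ and $r'$. Harnack's inequality [12, Theorem 8.20] gives
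$$\max_M\delta\le C\min_M\delta .$$
Fix $y_0\in M$, and label the graphs by $m=\gamma^r(y_0)$. The labels form a Borel set $\Theta$, the range of a strictly monotone function. The map $(y,m)\mapsto(y,\gamma^r(y))$ is then bi-Lipschitz on $M\times\Theta$.

By Rademacher's theorem, the points where $f$ or $u$ is not differentiable have a null preimage under this map. By Fubini's theorem, almost every label gives a regular leaf, and the remaining graphs cover a null set. At the label of a regular leaf, Lemma 4.1(c) says that the derivative of $\gamma^r(y)$ with respect to $m$ is $\psi(y)/\psi(y_0)$. The one-dimensional change of variables formula yields (12).

By the Lindelöf property, countably many open sets $O\cap u^{-1}(I)$ cover the union of all leaves. A leaf that meets such a set is one of its graphs. Discarding from each family the leaves already used makes the families disjoint. $\square$

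It remains to treat the plateaus. For a plateau $P_r$, define
$$K_r=\big\{w\in L^2(P_r)\ \big|\ E_r\cup\{w>c\}\in\mathcal M_r\text{ for all }c\in\mathbb R\big\}.$$
By Lemma 2.2(a), it suffices to check the condition for a dense set of $c$, and $K_r$ is a closed cone. It is convex, because $\{w+\eta>c\}$ is the union of the sets $\{w>b\}\cap\{\eta>c-b\}$ over rational $b$.

**Lemma 4.3.** *For smooth $h$, the functions $w_t$ converge in $L^2(P_r)$ to the projection of $h$ onto $K_r$.*

**Proof.** Fix $C>\|h\|_\infty$, and let $\theta_t$ be $(u_t-r)/t$ truncated at $\pm C$. Then $\theta_t=w_t$ on $P_r$. For $|c|<C$, the set $\{\theta_t>c\}=E_t^c$ minimizes (6), so its perimeter is bounded. Thus $\theta_t$ is bounded in $BV(\mathbb T)$.

Let $\theta$ be the a.e. limit of $\theta_t$ along some sequence $t\searrow0$, and put $w=\theta|_{P_r}$. For $E\in\mathcal M_r$,
$$0\le\Psi_r(E_t^c)-\Psi_r(E)\le t\Big(\int_{E_t^c}(h-c)-\int_E(h-c)\Big).$$
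For almost every $c\in(-C,C)$, it follows that $\{\theta>c\}$ belongs to $\mathcal M_r$ and maximizes $\int_E(h-c)$ over $\mathcal M_r$. Hence $w\in K_r$, and for every $\eta\in K_r$
$$\int_{P_r}\big(\chi_{\{\eta>c\}}-\chi_{\{w>c\}}\big)(c-h)\,dx\ge0 .$$
This inequality is obvious for $|c|\ge C$. Integration over $c\in\mathbb R$ gives $\int_{P_r}(\eta-h)^2\ge\int_{P_r}(w-h)^2$. So $w$ is the projection, and the whole family converges. $\square$

## 5. The second derivative of the total variation

By Lemma 4.2, a function $w\in L^2(Z)$ has a well-defined restriction to almost every leaf. We say that $w$ is *leafwise $H^1$* if almost all these restrictions are in $H^1$. Their tangential gradients then form a measurable field $\nabla_\Sigma w$ on $Z$, as one sees by mollifying in $y$.

**Theorem 5.1.** *Let $\mathbb T$ be a flat torus of dimension $2\le N\le7$, let $f$ be Lipschitz, and let $u=Rf$. Define $\mathcal Q$ on $L^2(\mathbb T)$ by*
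$$\mathcal Q(w)=\frac12\int_Z\frac{|\nabla_\Sigma w|^2}{|\nabla u|}\,dx$$
*if $w|_Z$ is leafwise $H^1$ and $w|_{P_r}\in K_r$ for every plateau $P_r$, and by $\mathcal Q(w)=+\infty$ otherwise. Then $\mathcal Q$ is the second epi-derivative of $\mathrm{TV}$ at $u$ for $f-u$. For every $h\in L^2(\mathbb T)$,*
$$\lim_{t\searrow0}\frac{R(f+th)-Rf}{t}=(I+\partial\mathcal Q)^{-1}h\quad\text{strongly in }L^2(\mathbb T).$$

**Proof.** The function $\mathcal Q$ is convex and nonnegative, and $\mathcal Q(0)=0$. On each regular leaf, the first term of (8), extended by $+\infty$, is lower semicontinuous in $L^2$ by Lemma 4.1(b). By (12), a sequence that converges in $L^2(\mathbb T)$ has a subsequence that converges in $L^2$ on almost every leaf. Fatou's lemma and the closedness of the cones $K_r$ now show that $\mathcal Q$ is lower semicontinuous.

Let $h$ be smooth. The functions $w_t$ converge a.e. on $Z$ by Lemmas 4.1 and 4.2, and in $L^2$ on each plateau by Lemma 4.3. Being uniformly bounded, they converge in $L^2(\mathbb T)$ to some $w$.

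By (12), the functional $2\mathcal Q(\eta)+\|\eta-h\|_2^2$ is the integral of the functionals (8) over the leaves, plus the sum of the constrained squared distances on the plateaus. The function $w$ minimizes each of these parts. Hence $w=(I+\partial\mathcal Q)^{-1}h$. Smooth functions are dense in $L^2(\mathbb T)$, so Lemma 2.1 completes the proof. $\square$

To express the result in the terms of [16], let $X$ be the space of leafwise $H^1$ functions $w\in L^2(Z)$ with $\nabla_\Sigma w\in U=L^2(Z;\mathbb R^N)$. The Fatou argument above shows that $X$ is complete in the graph norm. Let $T$ be the set-valued inverse of multiplication by $|\nabla u|$ on $U$. Its Yosida regularization is multiplication by $(|\nabla u|+\lambda)^{-1}$.

**Corollary 5.1.** *Under the assumptions of Theorem 5.1, let $w=R'(f;h)$ with $h\in L^2(\mathbb T)$. On each plateau $P_r$, the function $w$ is the projection of $h$ onto $K_r$. On $Z$, it is the unique solution in $X$ of*
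$$w+(\nabla_\Sigma^*T\nabla_\Sigma)_v\,w\ni h .$$
*In particular, $R$ is Gâteaux differentiable at $f$ if and only if every $K_r$ is a linear subspace.*

**Proof.** We have $T=\partial\varphi$ with $\varphi(\xi)=\frac12\int_Z|\xi|^2/|\nabla u|$. Since $\nabla u$ is bounded, every function of finite energy restricts to an element of $X$. Thus $w|_Z$ minimizes $\varphi(\nabla_\Sigma\eta)+\frac12\int_Z(\eta-h)^2$ over $X$, and Theorem 2.1 applies. This minimizer is linear in $h$, while the projection onto a closed convex cone is linear exactly when the cone is a subspace. $\square$

By even reflection, directional differentiability at Lipschitz data also holds on rectangular boxes of dimension $2\le N\le7$, with the natural boundary condition.

## 6. Data that are not Lipschitz

The Lipschitz condition entered through Harnack's inequality, which keeps neighboring leaves from pinching together. Without it, pinching can decouple two parts of a leaf, while a small gradient couples them. We make these two effects alternate along a sequence of scales.

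**Theorem 6.1.** *Let $N\ge2$ and $\mathbb T=\mathbb R^N/\mathbb Z^N$. Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\omega(d)/d\to\infty$ as $d\searrow0$. There are $f\in\bigcap_{q<\infty}W^{1,q}(\mathbb T)$ and $h\in C^\infty(\mathbb T)$ such that*
$$|f(x)-f(x')|\le C\,\omega(|x-x'|)\qquad(x\ne x'),$$
*and $(R(f+th)-Rf)/t$ has no weak limit in $L^2(\mathbb T)$ as $t\searrow0$. In particular, $\mathrm{TV}$ has no second epi-derivative at $Rf$ for $f-Rf$.*

**Proof.** On functions of two variables, $R$ acts as the two-dimensional resolvent. We may therefore take $N=2$, with coordinates $(y,s)$.

*Step 1: fixed ingredients.* Choose the following $1$-periodic functions.

* $\rho_0$ is Lipschitz, with slope $1$ on $[0,\frac13]$, slope $-1$ on $[\frac12,\frac56]$, and slope $0$ elsewhere.
* $\zeta$ is smooth, with $|\zeta|\le1$ and $\zeta\rho_0'=|\rho_0'|$.
* $\alpha$ is smooth and supported in $(0,\frac13)$, with $|\alpha'|\le\frac12$ everywhere and $\alpha'=\frac12$ on $C_0=[\frac19,\frac29]$.
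* $\phi(y)=\exp(-1/\cos4\pi y)$ where $\cos4\pi y>0$, and $\phi(y)=0$ elsewhere.
* $h=h(y)$ is smooth, with $h=1$ on $[-\frac18,\frac18]$ and $h(y+\frac12)=-h(y)$.

Thus $h^2=1$ and $h'=0$ on the support of $\phi$, and
$$\int_{\{\phi>0\}}|\phi''|^q\phi^{1-q}\,dy<\infty\qquad(1\le q<\infty). \tag{13}$$
Put $\beta_0=1$ and $\beta_k=\beta_{k-1}^3/2$. Put $\varepsilon_k=\beta_k$ for even $k$ and $\varepsilon_k=\beta_k^3$ for odd $k$. Both sequences decrease.

*Step 2: a sequence of Lipschitz data.* Starting from $C_0$, $\rho_0$ and $b_0(m)=m$, we construct finite unions of intervals $C_k$ and piecewise linear functions $b_k$, $\rho_k$ with slopes $\beta_k$, $\varepsilon_k$ on $C_k$.

Divide each component of $C_{k-1}$ into $n_k$ equal intervals; the integer $n_k$ is chosen in Step 4. From each of them remove a central open interval of relative length $2^{-k}$, and let $C_k$ be what remains. On the removed intervals, give $b_k$ and $\rho_k$ the slopes
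$$\beta_k+2^k(\beta_{k-1}-\beta_k)\quad\text{and}\quad\varepsilon_k+2^k(\varepsilon_{k-1}-\varepsilon_k).$$
Then $b_k$, $\rho_k$ can be taken equal to $b_{k-1}$, $\rho_{k-1}$ at all division points and outside $C_{k-1}$. On $C_0$ we have $\beta_k\le b_k'\le2$ and $0<\rho_k'\le2b_k'$. Also $\inf_k|C_k|>0$.

The map
$$\Gamma_k(y,m)=\big(y,\ b_k(m)+\alpha(m)\phi(y)\big)$$
is a bi-Lipschitz homeomorphism of $\mathbb T$. Its Jacobian $J=b_k'+\alpha'\phi$ satisfies
$$\tfrac12\max\{\beta_k,\ \phi,\ |\rho_k'|\}\le J\le3. \tag{14}$$
With $\ell=(1+\alpha^2\phi'^2)^{1/2}$, define $u_k$, $z_k$ and $f_k$ by
$$u_k\circ\Gamma_k=\rho_k(m),\qquad z_k\circ\Gamma_k=\frac{\zeta(m)}{\ell}\,(-\alpha\phi',1),$$
$$f_k\circ\Gamma_k=\rho_k(m)-\zeta'(m)+\frac{\alpha\phi''}{\ell^3}.$$
Then $|z_k|\le1$ and $z_k\cdot\nabla u_k=|\nabla u_k|$. For $0<m<\frac13$, the field $z_k$ is the unit normal to the curves $m=\text{const}$, so its divergence is $-\alpha\phi''/\ell^3$. Elsewhere its divergence is $\zeta'$. Hence $f_k-u_k=-\operatorname{div}z_k\in\partial\mathrm{TV}(u_k)$, that is, $Rf_k=u_k$.

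The chain rule and (14) give $|\nabla f_k|\circ\Gamma_k\le C(1+|\phi''|/J)$. By (13) and (14),
$$\operatorname{Lip}(f_k)\le C/\beta_k,\qquad\sup_k\|f_k\|_{W^{1,q}}<\infty\quad(q<\infty), \tag{15}$$
with bounds independent of the integers $n_j$. With the earlier choices fixed, $f_k\to f_{k-1}$ uniformly as $n_k\to\infty$.

*Step 3: the derivatives at these data.* By Theorem 5.1, $W_k=R'(f_k;h)$ exists. For almost every $m\in C_k$, the curve $\Gamma_k(\cdot,m)$ is a regular leaf of $u_k$. On it, $|\nabla u_k|=\varepsilon_k\ell/J$ and $J=\beta_k+\phi/2$. By Lemma 4.1, $W_k\circ\Gamma_k(\cdot,m)$ is the periodic minimizer $w$ of
$$\int_0^1\Big(\frac{J^2}{\varepsilon_k\ell^3}\,|w'|^2+J(w-h)^2\Big)dy .$$

For even $k$, compare $w$ with $h$. Since $J=\beta_k$ wherever $h'\ne0$, we get $\int J(w-h)^2\le C\beta_k$.

For odd $k$, compare $w$ with $0$. This gives $\int|w'|^2\le C\varepsilon_k/\beta_k^2=C\beta_k$. By uniqueness, $w(y+\frac12)=-w(y)$, and so $\|w\|_\infty\le C\beta_k^{1/2}$.

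The sets $G_k=\Gamma_k(\{m\in C_k\})$ decrease, because $b_k=b_{k-1}$ at the endpoints of the components of $C_{k-1}$. Their intersection $G$ satisfies
$$c_0:=\int_Gh^2\,dx=\frac12\lim_k|C_k|\int_0^1\phi\,dy>0 .$$
The two estimates above give
$$\int_GhW_{2j}\,dx\to c_0,\qquad\int_GhW_{2j+1}\,dx\to0. \tag{16}$$

*Step 4: choice of the scales.* Once $f_k$ is fixed, choose $t_k\le2^{-k}$, smaller than the preceding $t_j$, such that
$$\big\|\big(R(f_k+t_kh)-Rf_k\big)/t_k-W_k\big\|_2\le2^{-k}.$$
Then take $n_{k+1}$ so large that $g_k=f_{k+1}-f_k$ satisfies
$$\|g_k\|_\infty\le2^{-k}t_k,\qquad|g_k(x)-g_k(x')|\le2^{-k}\omega(|x-x'|).$$
The second condition can be met. At small distances it follows from the Lipschitz bound in (15) and from $\omega(d)/d\to\infty$. At the remaining distances it holds once $\|g_k\|_\infty$ is small.

The uniform limit $f$ of the $f_k$ has the required modulus, and it belongs to every $W^{1,q}$ with $q<\infty$ by (15). Since $\|f-f_k\|_2\le2^{1-k}t_k$ and $R$ is nonexpansive,
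$$\big\|\big(R(f+t_kh)-Rf\big)/t_k-W_k\big\|_2\le5\cdot2^{-k}.$$
By (16), the difference quotients have no weak limit. The last assertion follows from Lemma 2.1. $\square$

The restriction $N\le7$ in Theorem 5.1 comes from Theorem 2.2. In higher dimensions the leaves may have singular points, and we do not know whether the conclusion persists. Domains with curved boundaries, where the leaves satisfy a free boundary condition, are also not covered here.
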